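\documentclass[english]{article}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof and a Counterexample for\\ Multi-Level Quantile Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eTSSO-QML algorithm of Wang, Ng and Haskell minimizes a quantile of a simulated loss by combining a kriging metamodel with expected improvement. Their main theorem states that the reported value converges to the global minimum with probability one. We show that this statement is false at its printed strength: it fails for an infinitely differentiable quantile function on an interval, with known hyperparameters and known noise variances. We then give a short proof of a corrected theorem. The original search converges when its prediction error is controlled by its predictive standard deviation, and we verify this for objectives in the Hilbert space of the kernel under an explicit replication rule. With an occasional distance constraint on the search, the full conclusion holds for every continuous quantile function and every replication schedule allowed in the original paper. The proofs use Hoeffding's inequality, compactness and elementary kriging identities.
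\end{abstract}

\section{Introduction}

A high quantile of a loss distribution is a standard measure of risk. When the loss $L(x)$ depends on a decision $x$ in an infinite compact set $\X\subset\mathbb{R}^d$, controlling this risk leads to the problem
\begin{equation}\label{objective}
v^*=\min_{x\in\X}v(x),\qquad v(x):=\inf\{y: F_x(y)\ge\alpha\},
\end{equation}
where $F_x$ is the distribution function of $L(x)$ and $0<\alpha<1$. We write $x^*$ for a minimizer. For losses that can only be simulated, \citet{wnh} proposed the eTSSO-QML algorithm. Their Theorem~5.4 asserts that the value $\widehat{\Y}_k$ reported in iteration $k$ tends to $v^*$ with probability one (w.p.1). We call their paper WNH. All our comments and statement numbers refer to its arXiv version of January 2019.

\subsection{Motivation}

The proof in WNH takes three appendices. It combines the Bahadur representation, a mean-square estimate of its remainder, a block inversion of the covariance matrix, and a stopping-rule argument for the density of the design points. Two of its steps are incorrect. First, Appendix~F.2 needs the bound $s\phi(2M/s)+2M\Phi(2M/s)$ on the expected improvement to vanish with the predictive standard deviation $s$, whereas its limit is $2M$. Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $M>0$ is a constant. Second, Appendix~G.2 needs the predictive variance to stay bounded away from zero in an unsampled region. The Gaussian correlation function used in WNH does not have this property.

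We show that the theorem itself fails, so no proof of it at full strength is possible. Our aim is therefore to correct the statement and to prove the corrected statement as directly as we can.

\subsection{Literature Review}

The expected improvement (EI) criterion was popularized by \citet{jones}. The two-stage algorithms of \citet{quan} and \citet{pedrielli}, on which eTSSO-QML is built, combine it with stochastic kriging \citep{ankenman}. For noise-free observations, \citet{locatelli} proved that EI produces dense designs under a Wiener process model. \citet{vazquez} proved density for objectives in the reproducing kernel Hilbert space (RKHS) of any kernel with their no-empty-ball property, which excludes the Gaussian kernel. \citet{bull} obtained convergence rates in the RKHS, also for the Gaussian kernel, by comparing the expected improvement with the true improvement. For noisy observations, \citet{wxwn} recently proved regret bounds in the RKHS setting. They treat mean responses with normal noise and use a different EI rule, so their results do not cover eTSSO-QML.

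On the negative side, \citet{yarotsky} showed that noise-free EI with a Gaussian kernel and a known zero mean can miss the minimum of a smooth function. His is the closest work to our counterexample. We follow his choice of objective and his strategy of bounding the predictive variance by a product of distances. We add the estimated mean and the simulation noise, and choose the constants so that a single induction suffices.

Our positive results also rest on known ideas. The main inequality is Bull's comparison with an added error term, and the treatment of varying length scales follows him as well. The compactness step appears in \citet{vazquez}, and the distance constraint is that of \citet{regis}. Bounding sample quantiles by Hoeffding's inequality is classical \citep{serfling}.

\subsection{Illustration \& Contributions}

Let $v_k$ be the smallest true value of $v$ among the points sampled by iteration $k$. Replication forces $\widehat{\Y}_k-v_k\to0$, so only the limit of $v_k$ is in question. This sequence is monotone and bounded, so the actual improvement $v_k-v_{k+1}$ tends to zero. If the metamodel does not understate its own error, the largest expected improvement then tends to zero too, which is impossible while $v_k$ stays away from $v^*$. If instead the data look exactly like an analytic function with one valley, the metamodel can become certain about a region it has never visited and miss a deeper valley there. Our contributions are as follows.
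\begin{enumerate}
\item We give a short proof of a corrected convergence theorem (Theorem~\ref{main}). It uses none of the four tools listed in Section~1.1 and no lemma of WNH. Known and estimated hyperparameters are handled together.
\item We give a counterexample to Theorem~5.4 and Lemma~5.3 of WNH (Theorem~\ref{counter}), which shows that some correction is necessary.
\end{enumerate}

Sections~2 and~3 describe the model and the algorithm. Section~4 states the convergence results, Section~5 presents the counterexample, and Section~6 concludes. All proofs are in the appendices.

\section{A Review of Stochastic Kriging Model Basics}

The model in WNH for a single quantile level has an unknown constant mean and covariance $\sigma^2K_\theta$, where
\[
K_\theta(x,y)=\exp\Big\{-\sum_{j=1}^d (x^{(j)}-y^{(j)})^2/\theta_j\Big\}.
\]
This kernel is strictly positive definite. We denote its RKHS by $\Hh_\theta$ and the norm by $\|\cdot\|_\theta$, so that $h(x)=\langle h,K_\theta(x,\cdot)\rangle_\theta$ for $h\in\Hh_\theta$.

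Let $D$ be a finite design with estimates $\Y(y)$ and noise variances $\tau^2(y)$, $y\in D$. For $x\in\X$ and weights $w=(w_y)_{y\in D}$ that sum to one, put
\[
q_x(w)=\sigma^2\Big\|K_\theta(x,\cdot)-\sum_{y\in D}w_yK_\theta(y,\cdot)\Big\|_\theta^2 .
\]
Let $\widehat w$ minimize $q_x(w)+\sum_y w_y^2\tau^2(y)$ over such weights. The best linear unbiased predictor and the spatial predictive variance are
\begin{equation}\label{kriging}
\mu(x)=\sum_{y\in D}\widehat w_y\Y(y),\qquad s^2(x)=\min_w q_x(w).
\end{equation}
These are formulas (2) and (7) of WNH for one level, in variational form. The predictor can also be written as
\begin{equation}\label{dual}
\mu=\beta+\sum_{y\in D}c_yK_\theta(y,\cdot),\qquad \sum_{y\in D}c_y=0.
\end{equation}
The coefficients solve a nonsingular linear system and depend continuously on the distinct design points, the estimates and the noise variances. When the noise variances are zero, $\mu$ interpolates the data. Finally, putting all the weight on a nearest design point $y$ gives
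\begin{equation}\label{near}
s^2(x)\le 2\sigma^2\big(1-K_\theta(x,y)\big)\le \frac{2\sigma^2}{\min_j\theta_j}\,\dist(x,D)^2 .
\end{equation}

\section{The eTSSO-QML Algorithm}

After iteration $k$ the design $D_k$ has $n_k=n_0+k$ points, and each $x\in D_k$ has received $N_k(x)$ independent replications. Their order statistic of rank $\lfloor\alpha N_k(x)\rfloor$ is the estimate $\Y_k(x)$. The algorithm reports $\widehat{\Y}_k=\min_{D_k}\Y_k$ and a point $\widehat x_k$ attaining this value. We recall only the features that the analysis needs.

\subsection{Modeling Update}

The algorithm may use lower levels $\alpha_1<\dots<\alpha_{m-1}$ in addition to $\alpha_m=\alpha$. Its initial model is the single-level model at $\alpha_1$. After that, levels are selected by comparing noise variances with a tolerance that is at least a constant $C_0>0$. Let $\tau_k^2(x)$ be the variance of the sample $\alpha$-quantile of $N$ replications at $x$, evaluated at $N=N_k(x)$. Whenever $\tau_k^2\le C_0$ throughout $D_k$, the selection rule (WNH, Section~4.2) keeps only the level $\alpha$. The predictor $\mu_k$ and standard deviation $s_k$ are then given by \eqref{kriging}.

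\subsection{Searching Stage}

With $G$ a standard normal variable and $z_k=\min_{D_k}\mu_k$, the EI function is
\[
T_k(x)=\EE_G\big(z_k-\mu_k(x)+s_k(x)G\big)_+ .
\]
It is nonnegative and vanishes on $D_k$. The algorithm selects a maximizer $x_{k+1}\notin D_k$ and sets $D_{k+1}=D_k\cup\{x_{k+1}\}$.

\subsection{Allocation Stage}

Further replications are assigned adaptively. As in WNH (Assumption~4.1 there), only a lower bound on their number is used.

\begin{assumption}\label{alloc}
There is a nondecreasing sequence of positive integers $r_k$ with $\sum_k k/r_k<\infty$ such that $N_k(x)\ge r_k$ for all $k$ and all $x\in D_k$.
\end{assumption}

Since $k^2/(4r_k)\le\sum_{k/2<j\le k}j/r_j$, this assumption implies
\begin{equation}\label{growth}
n_k^2/r_k\to0 .
\end{equation}

\section{Convergence Analysis}

We work under the following standing conditions.

\begin{assumption}\label{standing}
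(i) The function $v$ is continuous and $\sup_x\EE L(x)^2<\infty$. There are $f^*,\kappa>0$ such that each $L(x)$ has a density that is at least $f^*$ on $[v(x)-\kappa,v(x)+\kappa]$.

(ii) The hyperparameters $\sigma^2,\theta_1,\dots,\theta_d$, known or estimated, stay between fixed positive bounds. The vector of upper bounds for $\theta$ is denoted by $\bar\theta$.

(iii) The noise variances are known.
\end{assumption}

These are the conditions of Assumptions~3.1 and~5.1 of WNH, read as their proof uses them. That proof invokes continuity in Appendix~G.2 and bounded hyperparameters in Appendix~F.3. It also applies its sampling estimates uniformly in $x$, so we take the moment and local density bounds to be uniform.

The first lemma contains all the probability in the argument.

\begin{lem}\label{sampling}
Under Assumptions~\ref{alloc} and~\ref{standing}, w.p.1, for all large $k$ and all $x\in D_k$,
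\[
|\Y_k(x)-v(x)|\le N_k(x)^{-1/4},\qquad \tau_k^2(x)\le 2N_k(x)^{-1/2}.
\]
In particular, the algorithm eventually uses the single-level model at level $\alpha$.
\end{lem}

The assumptions so far do not relate $v$ to the metamodel, and Section~5 shows that some relation is needed. We call a run \emph{calibrated} if for every $\varepsilon>0$ there is a finite $B\ge0$ such that, for all large $k$,
\begin{equation}\label{calib}
|\mu_k(x)-v(x)|\le\varepsilon+Bs_k(x)\qquad\text{for all }x\in\X .
\end{equation}
The constant $B$ may depend on both $\varepsilon$ and the run. The second lemma verifies this property under the usual RKHS hypothesis. Let $\lambda_k\in(0,1]$ be the smallest eigenvalue of $(K_{\bar\theta}(x,y))_{x,y\in D_k}$. It depends only on $D_k$, so it is available before the replications are assigned.

\begin{lem}\label{rkhs}
Let Assumptions~\ref{alloc} and~\ref{standing} hold. If $v$ is a constant plus an element of $\Hh_{\bar\theta}$, and $N_k(x)\ge r_k/\lambda_k^2$ on $D_k$ for all large $k$, then the run is calibrated w.p.1.
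\end{lem}

We can now state the corrected theorem.

\begin{thm}\label{main}
Under Assumptions~\ref{alloc} and~\ref{standing}, $\widehat{\Y}_k\to v^*$ and $v(\widehat x_k)\to v^*$ w.p.1 in each of the following cases.
\begin{enumerate}
\item[(a)] The run is calibrated w.p.1. This includes the setting of Lemma~\ref{rkhs}.
\item[(b)] For a fixed $\gamma\in(0,1]$ and infinitely many $k$, the Searching Stage is restricted to points with $\dist(x,D_k)\ge\gamma\Delta_k$, where $\Delta_k=\max_{y\in\X}\dist(y,D_k)$.
\item[(c)] The following two bounds hold w.p.1. First, for all large $k$, $T_k(x)\le\omega(\dist(x,D_k))$ on $\X$, where $\omega(t)\to0$ as $t\to0$. Second, $\liminf_kT_k(x^*)>0$ if some neighborhood of $x^*$ is never sampled.
\end{enumerate}
\end{thm}

Case (a) leaves the search unchanged and does not require dense design points. Case (b) changes the search, as rarely as one likes, and needs nothing further about $v$ or $r_k$. Case (c) is included for comparison. Its two bounds are those claimed in Appendices~F.2 and~G.2 of WNH, and once they are granted, three lines finish the proof.

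\section{A One-Dimensional Counterexample}

Let $\X=[-\frac12,\frac12]$ and $J=[-\frac14,\frac14]$, and take the known hyperparameters $\sigma^2=1$ and $\theta=16$. Put $g(x)=-e^{-x^2/16}$. Let $v$ be any infinitely differentiable function with $v=g$ on $J$ and $\min_\X v=-2$, and let
\[
L(x)=v(x)+U-\alpha,\qquad U\text{ uniform on }[0,1].
\]
The $\alpha$-quantile of $L(x)$ is $v(x)$. The loss is bounded, and its density equals one near each of its quantiles. Hence Assumption~\ref{standing} holds, and so do Assumptions~3.1 and~5.1 of WNH.

\begin{thm}\label{counter}
Fix any levels $\alpha_1<\dots<\alpha_m=\alpha$ in $(0,1)$, any $C_0>0$ and any $\varepsilon\in(0,1)$. There are an initial design and a nondecreasing sequence $r_k\ge k^3$ with the following property. For every allocation with $N_k\ge r_k$ on $D_k$, with probability at least $1-\varepsilon$, all design points of eTSSO-QML lie in $J$ and
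\[
\widehat{\Y}_k\to-1>-2=v^* .
\]
\end{thm}

Thus the design need not be dense, and the reported value need not converge to the optimum. Additional replications do not help. In particular, the RKHS hypothesis in Lemma~\ref{rkhs} cannot be replaced by infinite differentiability.

\section{Conclusion}

The convergence theorem for eTSSO-QML is false as printed. It becomes true, with a short proof, if the metamodel is calibrated or if the search is occasionally kept away from the existing design. The second remedy is the practical one, because $\lambda_k$ decays very quickly for the Gaussian kernel and the rule in Lemma~\ref{rkhs} is therefore expensive. We have not determined whether the unchanged search converges for every RKHS objective under Assumptions~\ref{alloc} and~\ref{standing} alone.

\appendix

\section{Proof of Lemma~\ref{sampling}}

Take independent uniform variables $U_{i,l}$ on $[0,1]$. If $x$ is the $i$th design point, generate its $l$th replication as $F_x^{-1}(U_{i,l})$. This does not change the law of the run. The sample quantile after $N$ replications is $F_x^{-1}(V_{i,N})$, where $V_{i,N}$ is the order statistic of rank $\lfloor\alpha N\rfloor$ of $U_{i,1},\dots,U_{i,N}$. The variables $V_{i,N}$ do not depend on the choices made by the algorithm.

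Put $t=f^*N^{-1/4}$, and let $N$ be so large that $2/N\le t<f^*\kappa$ and $2\le\lfloor\alpha N\rfloor\le N-1$. By the density bound, for every $x$,
\[
|V_{i,N}-\alpha|\le t\quad\Longrightarrow\quad |F_x^{-1}(V_{i,N})-v(x)|\le N^{-1/4}.
\]
If $V_{i,N}>\alpha+t$, the number of the $N$ uniforms below $\alpha+t$ falls short of its mean by at least $Nt$. If $V_{i,N}<\alpha-t$, the number below $\alpha-t$ exceeds its mean by at least $Nt-1\ge Nt/2$. By \citet{hoeffding}, a binomial variable with $N$ trials deviates from its mean by $Nu$ or more in a given direction with probability at most $e^{-2Nu^2}$. Hence
\[
\PP(|V_{i,N}-\alpha|>t)\le p_N:=2\exp\{-(f^*)^2\sqrt N/2\}.
\]
As $\sum_NNp_N<\infty$, the Borel--Cantelli lemma shows that w.p.1 only finitely many of these events with $i\le N$ occur. By \eqref{growth}, $N_k(x)\ge r_k\ge n_k$ for large $k$, which proves the first bound.

For the second, fix $x$ and let $e$ be the error of the sample quantile of replications $L_1,\dots,L_N$. At least two replications lie at distance $|e|$ or more from $v(x)$, so
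\[
e^4\le\sum_{l\ne l'}(L_l-v(x))^2(L_{l'}-v(x))^2 .
\]
Thus $\EE e^4\le N^2A^2$, where $A=\sup_x\EE(L(x)-v(x))^2<\infty$. Splitting on the event $|e|\le N^{-1/4}$ and using the Cauchy--Schwarz inequality gives
\[
\EE e^2\le N^{-1/2}+NA\sqrt{p_N}\le2N^{-1/2}
\]
for large $N$, uniformly in $x$. In particular, $\tau_k^2\le C_0$ on $D_k$ for large $k$. \qed

\section{Proof of Lemma~\ref{rkhs}}

Let $k$ be large, and let $C$ denote constants independent of $k$ and $x$. The spectral density of $\sigma^2K_\theta$ is $\sigma^2\prod_j(\theta_j/4\pi)^{1/2}e^{-\theta_j\xi_j^2/4}$. By Assumption~\ref{standing}(ii), it is at least a fixed positive multiple of the spectral density of $K_{\bar\theta}$. Integrating $|e^{i\xi\cdot x}-\sum_yw_ye^{i\xi\cdot y}|^2$ against both densities gives
\[
\Big\|K_{\bar\theta}(x,\cdot)-\sum_yw_yK_{\bar\theta}(y,\cdot)\Big\|_{\bar\theta}\le C\sqrt{q_x(w)} .
\]
For weights that sum to one, the reproducing property and the triangle inequality now yield, respectively,
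\begin{equation}\label{two}
\Big|v(x)-\sum_yw_yv(y)\Big|\le C\sqrt{q_x(w)},\qquad \sqrt{\lambda_k}\,|w|\le1+C\sqrt{q_x(w)},
\end{equation}
where $|w|$ is the Euclidean norm.

Put $\eta=\lambda_k^{1/2}r_k^{-1/4}\le1$. By Lemma~\ref{sampling}, the estimation errors on $D_k$ are at most $\eta$ and the noise variances are at most $2\eta^2$. Let $u$ minimize $q_x$. Comparing $\widehat w$ with a weight concentrated at one point gives $q_x(u)\le q_x(\widehat w)\le2\sigma^2+2$. Hence $|u|,|\widehat w|\le C\lambda_k^{-1/2}$ by \eqref{two}. Comparing $\widehat w$ with $u$ then gives
\[
q_x(\widehat w)\le q_x(u)+2\eta^2|u|^2\le s_k^2(x)+Cr_k^{-1/2}.
\]
Consequently,
\[
|\mu_k(x)-v(x)|\le C\sqrt{q_x(\widehat w)}+\sqrt{n_k}\,\eta\,|\widehat w|\le Cs_k(x)+C(n_k^2/r_k)^{1/4}.
\]
The last term tends to zero by \eqref{growth}. \qed

\section{Proof of Theorem~\ref{main}}

The sequence $v_k=\min_{D_k}v$ decreases to a limit $v_\infty\ge v^*$. By Lemma~\ref{sampling}, w.p.1 both $v_k$ and $v(\widehat x_k)$ are eventually within $r_k^{-1/4}$ of $\widehat{\Y}_k$. So $\widehat{\Y}_k$ and $v(\widehat x_k)$ tend to $v_\infty$, and it remains to show that $v_\infty=v^*$. In every case
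\[
\rho_k:=\dist(x_{k+1},D_k)\to0,
\]
since otherwise the compact set $\X$ would contain infinitely many points whose mutual distances exceed a positive constant.

\emph{Case (a).} Fix $\varepsilon>0$, take $B$ from \eqref{calib}, and let $k$ be large. Since $s_k=0$ on $D_k$, we have $|z_k-v_k|\le\varepsilon$. Hence $z_k-\mu_k(x)$ differs from $v_k-v(x)$ by at most $2\varepsilon+Bs_k(x)$. Using the event $\{G\ge B\}$ for the lower bound and $\EE|G|\le1$ for the upper bound, we obtain
\begin{equation}\label{key}
\Phi(-B)\big(v_k-v(x)-2\varepsilon\big)\le T_k(x)\le\big(v_k-v(x)\big)_++2\varepsilon+(B+1)s_k(x).
\end{equation}
At $x=x_{k+1}$, the first term on the right is $v_k-v_{k+1}\to0$, and the last is $O(\rho_k)$ by \eqref{near}. Therefore $\limsup_k\max_\X T_k\le2\varepsilon$. As $\varepsilon$ is arbitrary, $\max_\X T_k\to0$. The left inequality in \eqref{key} at $x=x^*$ now gives $v_\infty\le v^*+2\varepsilon$ for every $\varepsilon>0$.

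\emph{Case (b).} The sequence $\Delta_k$ is nonincreasing, and $\Delta_k\le\rho_k/\gamma$ infinitely often. Hence $\dist(x^*,D_k)\le\Delta_k\to0$, and continuity of $v$ gives $v_\infty=v^*$.

\emph{Case (c).} The first bound gives $T_k(x^*)\le T_k(x_{k+1})\le\omega(\rho_k)\to0$. By the second bound, every neighborhood of $x^*$ is sampled. Continuity again gives $v_\infty=v^*$. \qed

\section{Proof of Theorem~\ref{counter}}

We drop $\theta=16$ from the notation and note that $g=-K(0,\cdot)$ has norm one. Section~D.1 bounds the predictive variance, and Section~D.2 controls the predictor. Section~D.3 shows that accurate data keep the search inside $J$, and Section~D.4 chooses $r_k$.

\subsection{Bounds on the Predictive Variance}

Let $D\subset J$ have $n\ge1$ points, and put $P(x)=\prod_{y\in D}(x-y)$. We claim that
\begin{equation}\label{sbounds}
\frac{|P(x)|}{2\sqrt{32^n\,n!}}\le s(x)\le\frac1{\sqrt{4^n\,n!}},\qquad x\in\X .
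\end{equation}
The spectral measure of $K$ is normal with variance $1/8$, so its moment of order $2j$ is $(2j-1)!!/8^j\le j!/4^j$. This moment equals $\|\partial_x^jK(x,\cdot)\|^2$. Hence
\begin{equation}\label{deriv}
|h^{(j)}(x)|\le\|h\|\sqrt{j!/4^j},\qquad h\in\Hh .
\end{equation}
Let $w$ be the Lagrange polynomial interpolation weights at $x$, which sum to one. The interpolation remainder formula, \eqref{deriv} and $|P(x)|\le1$ give
\[
\Big|h(x)-\sum_yw_yh(y)\Big|\le\frac{\|h\|}{\sqrt{4^nn!}} .
\]
The supremum of the left side over $\|h\|\le1$ is $\sqrt{q_x(w)}$, which proves the upper bound.

For the lower bound, write $P(x)=\sum_jP_jx^j$, so that $\sum_j|P_j|\le2^n$. The expansion
\[
K(x,y)=e^{-x^2/16}e^{-y^2/16}\sum_{j\ge0}\frac{(xy)^j}{8^jj!}
\]
shows that $h(x)=e^{-x^2/16}P(x)$ belongs to $\Hh$, with $\|h\|^2=\sum_jP_j^28^jj!\le32^nn!$. Since $h$ vanishes on $D$, every weight vector satisfies $|P(x)|/2\le|h(x)|\le\|h\|\sqrt{q_x(w)}$. This proves \eqref{sbounds}.

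\subsection{Admissible Designs and Their Predictors}

Put $a=(1-e^{-1/256})/3$, so that $g\ge g(0)+3a$ outside $J$. Put $\delta_n=\exp(-2^nn!)$, so that $\delta_{n+1}=\delta_n^{2n+2}$. Choose $n_0\ge2$ so large that, for all $n\ge n_0$,
\begin{equation}\label{large}
\frac1{\sqrt{4^nn!}}\le\frac a2,\qquad
\delta_n\le\min\Big\{\EE(G-1)_+,\ \frac{2^{-n}}{\sqrt{32^nn!}}\Big\},\qquad
e^{-a^24^nn!/2}<\delta_{n+1}.
\end{equation}
Call a design $D$ with $n\ge n_0$ points \emph{admissible} if $0\in D\subset J$ and its points are at least $\delta_n$ apart. We start from the admissible design $D_0=\{i/(4n_0):0\le i<n_0\}$.

Suppose first that the data on an admissible design equal $g$ and the noise variances are zero. Then $|\mu-g|\le\|g\|s\le a/2$ by \eqref{kriging}, \eqref{sbounds} and \eqref{large}. Write $\mu=\beta+h$ as in \eqref{dual}. Interpolation and $\sum_yc_y=0$ give
\[
\|h\|^2=\sum_yc_yh(y)=\sum_yc_yg(y)=\langle h,g\rangle\le\|h\| .
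\]
Thus $\|h\|\le1$, and $|\mu'|,|\mu''|\le1/2$ by \eqref{deriv}.

The admissible designs of size $n$, viewed as ordered tuples, form a compact set. By continuity of the coefficients in \eqref{dual}, there is $\eta_n\in(0,C_0]$ with the following property. If, on any such design, the data are within $\eta_n$ of $g$ and the noise variances are at most $\eta_n$, then
\begin{equation}\label{good}
|\mu-g|\le a,\qquad|\mu'|\le1,\qquad|\mu''|\le1\qquad\text{on }\X .
\end{equation}

\subsection{The Next Design Is Admissible}

Let $D$ be admissible with $n$ points and assume \eqref{good}. Write $T$ for the EI function, and let $b\in D$ attain $z=\min_D\mu$. Put $\delta=\delta_n$ and $t=\delta^n\le\delta/2\le1/4$.

Since $|\mu''|\le1$, one of the two points $x'=b\pm t\in\X$ satisfies $\mu(x')\le z+t^2$. At this point $|P(x')|\ge t(\delta/2)^{n-1}$, so \eqref{sbounds} and \eqref{large} give $s(x')\ge t\delta^n=t^2$. Therefore
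\begin{equation}\label{lower}
\max_\X T\ge T(x')\ge t^2\,\EE(G-1)_+\ge\delta^{2n+1}\ge2\delta_{n+1}.
\end{equation}
For $x\notin J$ we have $\mu(x)-z\ge\mu(x)-\mu(0)\ge a$, and hence
\[
T(x)\le\EE\big(s(x)G-a\big)_+\le s(x)\,\phi\big(a/s(x)\big)\le e^{-a^24^nn!/2}<\delta_{n+1}.
\]
For every $x\in\X$, the bound $|\mu'|\le1$ and \eqref{near} give
\[
T(x)\le\big(z-\mu(x)\big)_++s(x)\le2\dist(x,D).
\]
By \eqref{lower}, every maximizer of $T$ therefore lies in $J$ and has distance at least $\delta_{n+1}$ from $D$. Adding it to $D$ gives an admissible design.

\subsection{Choice of the Replication Schedule}

In the notation of Appendix~A, the estimation error at the $i$th design point after $N$ replications is $V_{i,N}-\alpha$, wherever that point lies. By the bounds proved there, it tends to zero w.p.1 and in mean square as $N\to\infty$. We can thus choose nondecreasing integers $r_k\ge k^3$ such that its variance is at most $\eta_{n_k}$ for all $N\ge r_k$, and
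\[
\PP\Big(\max_{i\le n_k}\ \sup_{N\ge r_k}|V_{i,N}-\alpha|>\eta_{n_k}\Big)\le2^{-k-1}\varepsilon .
\]
For $k=0$ we impose these requirements at level $\alpha_1$, which the initial model uses. The quantile function at that level is $v+\alpha_1-\alpha$, and adding a constant to all the data does not change the EI function. For $k\ge1$ the algorithm uses the single-level model at level $\alpha$, because $\eta_{n_k}\le C_0$.

With probability at least $1-\varepsilon$, none of the exceptional events for $k\ge0$ occurs. Since $v=g$ on $J$, Sections~D.2 and~D.3 then show by induction that every $D_k$ is admissible. Hence $D_k\subset J$ and $\min_{D_k}v=g(0)=-1$ for all $k$. Lemma~\ref{sampling} gives $\widehat{\Y}_k\to-1$ almost surely on this event. \qed

\end{document}
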